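\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\M{\mathcal{M}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\def\T{\mathcal{T}}
\def\unet{\mathcal{U}}
\def\Nm{\mathcal{N}_{-}}
\def\Np{\mathcal{N}_{+}}
\def\xin{\xi_{\mathrm{in}}}
\def\xout{\xi_{\mathrm{out}}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{Remark}[theorem]{Remark}

\title{Sharp Error Bounds for U-Shaped Networks in Image Processing:\\
From the Exponent $1/t$ to the Exponent One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

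\begin{abstract}
U-shaped networks are a standard tool in image reconstruction, and their approximation error has been used to explain why they hallucinate. For a Lipschitz imaging operator and images with $t=(m+1)^d$ pixels, Li, Rosellon-Inclan, Kutyniok and Starck bound the error at a scene $f$ by a multiple of $\omega_f(2/m)+m^{-1}+t^3(LK\log(K/L))^{-1/t}$, using $O(L\log(tK))$ layers and $O(t^2K)$ parameters. This paper proves the bound $\omega_f(2/m)+2^{m^d}(tLK\log(1+K/L))^{-1}$ for $K\ge t$, using $O(L+\log t)$ layers and $O(t^2K)$ parameters. The exponent thus improves from $1/t$ to $1$, the term $m^{-1}$ disappears, and no smoothness of the outputs is needed. We extend the bound to moduli of smoothness of every order. A lower bound shows that the exponent is optimal and that a factor exponential in $m^d$ is necessary. The upper bound rests on a general criterion: the network capacity needed to meet a prescribed Lipschitz error tolerance $\tau(x)$ at every input $x$ is governed by $\int\tau(x)^{-t}\,dx$.
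\end{abstract}

\section{Introduction}

Neural networks are now routinely used to deblur, denoise and upsample images, and many of them descend from the U-Net \cite{unet}. Their reconstructions sometimes show plausible structures that the true scene does not contain. To judge how far such hallucinations can be suppressed, one needs to know which errors are forced by the resolution of the image and by the size of the network.

Li et al.\ \cite{chem} study this question for a Lipschitz operator $\M$ acting on continuous scenes $f:[-1,1]^d\to[-1,1]$, with images of $t=(m+1)^d$ pixels. They also assume that the output scenes are uniformly Lipschitz. Their main theorem \cite[Theorem~3.3]{chem} states that a U-shaped network with $O(L\log(tK))$ layers and $O(t^2K)$ parameters has error at most
\begin{equation}\label{eq:old}
C_1\,\omega_f\Big(\frac2m\Big)+\frac{C_2}{m}+\frac{C_3\,t^3}{(LK\log(K/L))^{1/t}}
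\end{equation}
at every scene $f$, where $\omega_f$ is the modulus of continuity. Halving the last term multiplies the required value of $LK\log(K/L)$ by $2^t$.

The exponent $1/t$ looks unavoidable, because it is optimal for the uniform approximation of Lipschitz functions of $t$ variables. However, \eqref{eq:old} is not a uniform bound. It asks for high accuracy only at smooth scenes, and these fill a very small part of the space of images. We build networks that spend their capacity accordingly.

\subsection{Related Work}

Optimal rates for deep ReLU networks rely on the bit extraction technique of Bartlett et al.\ \cite{bmm,bhlm}, which Yarotsky \cite{yar} introduced into approximation theory. Shen et al.\ \cite{syz} obtain the rate $(W^2D^2\log W)^{-1/p}$ for Lipschitz functions of $p$ variables, with width $W$ and depth $D$. This is the origin of the last term in \eqref{eq:old}. Siegel \cite{siegel} treats Sobolev and Besov classes, and Nagler \cite{nagler} obtains the rate $(W^2D^2\log W)^{-s/p}$ for every H\"older exponent $s$. These results control an unweighted norm of the error. Liu et al.\ \cite{lcl} realize approximations on adaptive dyadic partitions by networks whose size grows at least linearly with the number of cells. Our result requires the gain from bit extraction on an arbitrary adaptive partition.

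A second line of work concerns functionals and operators. For Lipschitz functionals on $s$-smooth inputs, Mhaskar and Hahm \cite{mh} and Song et al.\ \cite{song} obtain the rate $(\log K/\log\log K)^{-s/d}$ with $K$ parameters. A lower bound $(\log K)^{-s/d}$ for nonlinear widths is also given in \cite{mh}. Lanthaler and Stuart \cite{ls} and Lanthaler \cite{lan} prove that exponentially many parameters or bits are needed. Liu and Shen \cite{liushen} give matching parameter bounds at fixed depth for operators with a fixed finite-dimensional factorization. These works study the worst or the average input. Our concern is a bound that holds scene by scene for a single network.

\subsection{Contributions}

This paper determines the optimal exponent in bounds of the form \eqref{eq:old}, for the architecture of \cite{chem}.
\begin{itemize}
\item Upper bound: We replace \eqref{eq:old} by a multiple of
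\[
\omega_f\Big(\frac2m\Big)+\frac{2^{m^d}}{t\,LK\log(1+K/L)},
\]
with fewer layers and without the assumption on the outputs. For the modulus of smoothness of order $r$, the exponent is $1/\binom{d+r-1}{d}$, again independent of the resolution (Theorem~\ref{thm:main}).
\item Lower bound: These exponents are optimal and a factor $2^{cm^d}$ is necessary, even if the linear measurements may be adapted to the operator (Theorem~\ref{thm:lower}).
\item Error profiles: We give a necessary and a sufficient condition, in terms of the same integral, for a U-shaped network to meet an input-dependent tolerance (Theorem~\ref{thm:profile}). The main tool is a network that evaluates a function stored on an arbitrary dyadic tree, at a cost independent of the height and shape of the tree (Lemma~\ref{lem:tree}).
\end{itemize}

\subsection{Impact and Future Directions}

The results separate two effects that are merged in \eqref{eq:old}. Resolving details of size $1/n$ costs a factor exponential in $n^d$. Once this cost is paid, the remaining error decays at a rate that does not depend on the number of pixels. In particular, for the worst Lipschitz operator, a network with $K$ parameters can exploit only about $\log K$ pixels (Corollary~\ref{cor:holder}). An explanation of why networks of practical size benefit from high resolution must therefore use further structure, such as locality of the operator.

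\section{Methodology}

\subsection{Notations}

Logarithms are to base $2$, and $[N]=\{1,\dots,N\}$. Lipschitz constants refer to maximum norms unless stated otherwise. Let $\Omega=[-1,1]^d$, and let $\B$ be the closed unit ball of $\C(\Omega)$. For a finite set $\xi\subset\Omega$, the vector of values of $f$ on $\xi$ is $S(f,\xi)$. The modulus of smoothness of order $r$ is
\[
\omega_r(f,h)=\sup\Big\{\Big|\sum_{j=0}^r(-1)^j\binom rj f(y+ju)\Big| : \|u\|_2\le h,\ y,\,y+ru\in\Omega\Big\}.
\]
Thus $\omega_1(f,\cdot)=\omega_f$, and $\omega_r(f,\lambda h)\le\lceil\lambda\rceil^r\omega_r(f,h)$ for $\lambda>0$.

As in \cite{chem}, $\unet(L,K)$ is the class of U-shaped ReLU networks $\RR^t\to\RR^t$ with at most $L$ layers and $K$ parameters. The definition is recalled in Section~\ref{sec:def}. Throughout, $t\ge2$.

\subsection{Quantification of network capacity}

Upper and lower error bounds will be expressed, respectively, through
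\begin{equation}\label{eq:cap}
\Nm=\frac{LK}{t}\log\Big(1+\frac{K}{t^2L}\Big),
\qquad
\Np=\frac Kt\min\{L\log K,\,K\}.
\end{equation}
The quantity $\Nm$ increases with $L$ and $K$. It satisfies $\Nm\le K^2$, and $\Nm\ge K/t$ when $K\ge t^2$. The two capacities are close to each other:
\begin{equation}\label{eq:compare}
\Np\le
\begin{cases}
(1+1/\gamma)\,\Nm & \text{if } K\ge(t^2L)^{1+\gamma},\ \gamma>0,\\
\Nm\log K & \text{if } K\ge t^2L,\\
t^2\,\Nm & \text{if } K\le t^2L.
\end{cases}
\end{equation}

\subsection{Attainable error profiles}

\begin{definition}[Error profile]
A \emph{profile} on $[-1,1]^p$ is a positive $\frac12$-Lipschitz function $\tau$. Its \emph{cost} is
\[
I(\tau)=\int_{[-1,1]^p}\tau(x)^{-p}\,dx .
\]
The class $\unet(L,K)$ \emph{attains} a profile $\tau$ on $[-1,1]^t$ if, for every $1$-Lipschitz $F:[-1,1]^t\to\RR^t$, some $\Phi\in\unet(L,K)$ satisfies $\|F(x)-\Phi(x)\|_\infty\le\tau(x)$ for all $x\in[-1,1]^t$.
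\end{definition}

\begin{theorem}[Attainable profiles]\label{thm:profile}
There is an absolute constant $C$ such that the following holds for every $t\ge2$ and every profile $\tau\le1$ on $[-1,1]^t$.
\begin{enumerate}
\item[(i)] If $L\ge C\log t$ and $\Nm\ge C^tI(\tau)$, then $\unet(L,K)$ attains $\tau$.
\item[(ii)] If $K\ge t^2$ and $\unet(L,K)$ attains $\tau$, then $\Np\ge C^{-t}I(\tau)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:profile} contains the proof. Since $I(\lambda\tau)=\lambda^{-t}I(\tau)$, the factors $C^{\pm t}$ amount to absolute constant factors in the error.

For constant profiles, the theorem places the worst uniform error between $c\,\Np^{-1/t}$ and $C\Nm^{-1/t}$, with absolute constants, provided that $L\ge C\log t$ and the second quantity is at most $1$. This special upper bound is essentially that of \cite{syz}. The lower bound has $LK\log K$ in the place where \cite[Theorem~3.4]{chem} has $tK^2L\log(tK^2)$.

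\begin{Remark}
Suppose that, for all $\theta\le1$, a nonempty set $Z\subset[-1,1]^t$ is covered by at most $B\theta^{-\alpha}$ cubes of side $2\theta$, where $\alpha\ge1$. Let $\tau=\min\{1,\varepsilon+\frac12\operatorname{dist}(\cdot,Z)\}$ with $0<\varepsilon\le1$. The set $\{\theta\le\tau<2\theta\}$ has volume at most $B\theta^{-\alpha}(10\theta)^t$, so $I(\tau)\le2\cdot10^tB\varepsilon^{-\alpha}$. Theorem~\ref{thm:profile} therefore gives the rate $\Nm^{-1/\alpha}$ on $Z$, without any manifold structure.
\end{Remark}

\section{Understanding the Error of U-Shaped Networks}

We now turn to operators $\M:\C(\Omega)\to\C(\Omega)$. Let $t=(m+1)^d$, let $\xin=\{-1+2j/m:0\le j\le m\}^d$ be the pixel grid, and let $\xout\subset\Omega$ be any set of $t$ points. Of the two assumptions behind \eqref{eq:old}, we keep only the first.

\begin{assumption}\label{ass}
There is $L_\M>0$ such that $\|\M(f)-\M(g)\|_{L_\infty}\le L_\M\|f-g\|_{L_\infty}$ for all $f,g\in\C(\Omega)$.
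\end{assumption}

The main result has a free parameter $n\le m$, the resolution at which the network reads the scene.

\begin{theorem}\label{thm:main}
Let $d,r\in\NN_+$ and $k=\binom{d+r-1}{d}$. There is $C=C(d,r)\ge1$ with the following property. Let $m\ge r$, $n\in[m]$, $L\ge C\log t$ and $K\ge Ct^3$, and let $\M$ satisfy Assumption~\ref{ass}. Then there is $\Phi\in\unet(L,K)$ such that, for all $f\in\B$,
\begin{equation}\label{eq:main}
\big\|S(\M(f),\xout)-\Phi(S(f,\xin))\big\|_\infty
\le CL_\M\bigg(\omega_r\Big(f,\frac2n\Big)+\min\Big\{1,\frac{2^{n^d}}{\Nm}\Big\}^{1/k}\bigg).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:main}. To compare with \eqref{eq:old}, take $r=1$, so that $k=1$, and $n=m$. For any $L\ge1$ and $K\ge t$, the monotonicity of $\Nm$ gives a network in $\unet(O(L+\log t),O(t^2K))$ with error at most
\begin{equation}\label{eq:new}
C(d)\,L_\M\bigg(\omega_f\Big(\frac2m\Big)+\min\Big\{1,\frac{2^{m^d}}{t\,LK\log(1+K/L)}\Big\}\bigg).
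\end{equation}
This implies \eqref{eq:old}, because $\min\{1,2^t/B\}\le2B^{-1/t}$ for all $B>0$. In the remaining case $L<K<t$, the last term of \eqref{eq:old} is at least $C_3$, and a constant network suffices. The input in \cite{chem} is $S(V_mf,\xin)$ for some linear map $V_m$ into the polynomials of degree at most $m$ in each variable. Our input has this form, with $V_m$ the interpolation operator on $\xin$.

For example, to guarantee error $O(1/m)$ on Lipschitz scenes, \eqref{eq:old} needs $LK\log(K/L)\ge(cmt^3)^t$. By \eqref{eq:new}, it suffices that $K\ge t$ and $LK\log(1+K/L)\ge2^{m^d}$. For $r\ge2$, the error on smooth scenes can be as small as $O(m^{-r})$, so the saturation of \eqref{eq:old} at $m^{-1}$ is not a property of the architecture.

The next theorem shows that the second term in \eqref{eq:main} has the right form, however large a constant is allowed in front of the first.

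\begin{theorem}\label{thm:lower}
Let $d,r\in\NN_+$, $k=\binom{d+r-1}{d}$ and $A\ge1$. There is $c=c(d,r,A)>0$ with the following property. Let $m\ge r$, $n\in[m]$, $K\ge t^2$ and $\varepsilon>0$. Suppose that for every $1$-Lipschitz $\M$ there are a linear map $E:\C(\Omega)\to\RR^t$ and a network $\Phi\in\unet(L,K)$ with
\[
\big\|S(\M(f),\xout)-\Phi(Ef)\big\|_\infty\le A\,\omega_r(f,2/n)+\varepsilon
\qquad\text{for all } f\in\B .
\]
Then
\[
\varepsilon\ge c\,\min\Big\{1,\frac{2^{cn^d}}{\Np}\Big\}^{1/k}.
\]
\end{theorem}

Section~\ref{sec:lower} contains the proof. Take $r=1$, fix $m$ and $n$, and let $K\to\infty$. By \eqref{eq:compare}, the optimal second term has exact order $(LK\log K)^{-1}$ when $C\log t\le L\le K^{1-\gamma}$ for a fixed $\gamma>0$. It has exact order $K^{-2}$ when the depth is unrestricted. The base of the exponential has to depend on $A$, since dividing $n$ by a constant changes $\omega_r(f,2/n)$ only by a bounded factor.

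One choice of $n$ gives a network that is minimax optimal on all the classes
\[
\B_s=\{f\in\B:\ \omega_r(f,h)\le h^s\text{ for all }h>0\},\qquad 0<s\le r .
\]

\begin{corollary}\label{cor:holder}
Let $m,L,K$ be as in Theorem~\ref{thm:main}, and put $h=m^{-1}+(\log K)^{-1/d}$. For every $1$-Lipschitz $\M$, a single $\Phi\in\unet(L,K)$ with input $S(f,\xin)$ has error at most $Ch^s$ on $\B_s$ for all $s\in(0,r]$. Conversely, for each such $s$ there is a $1$-Lipschitz $\M$ for which every linear $E:\C(\Omega)\to\RR^t$ and every $\Phi\in\unet(L,K)$ have error at least $ch^s$ at some $f\in\B_s$. The constants $c,C>0$ depend only on $d$ and $r$.
\end{corollary}

This is proved in Section~\ref{sec:holder}.

\begin{Remark}[Hallucinations]
The hallucination metric CHEM of \cite{chem} is at most the expected mean absolute value of the frame coefficients of the error. For a Parseval frame, the Cauchy--Schwarz inequality bounds this by the expected maximum norm of the error. Hence, for a random scene $f\in\B$ with ground truth $S(\M(f),\xout)$, CHEM is at most the expectation of the right side of \eqref{eq:main}.
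\end{Remark}

\begin{Remark}
Our proofs use no result of \cite{chem}, and two points there need care. The proof of \eqref{eq:old} takes $V_m$ to be the Bernstein operator, whose error for $f(y)=|y|$ has order $m^{-1/2}$ and is not $O(\omega_f(2/m))$. The statement nevertheless holds, by \eqref{eq:new}. The lower bound \cite[Theorem~3.4]{chem} has to be read as a worst case over $\M$, as the example $\M=0$ shows.
\end{Remark}

\section{Conclusions and Discussion}

We have shown that the optimal exponent in a scene-dependent error bound for U-shaped networks is $1/k$, where $k$ is the dimension of the space of polynomials on which the modulus of smoothness vanishes. For the modulus of continuity, $k=1$. The resolution enters through an exponential factor, which cannot be avoided.

Some questions remain. The capacities $\Nm$ and $\Np$ differ by up to a factor $\log K$ at intermediate depths, and by up to $t^2$ at the largest depths. We have not determined the best base of the exponential for a given $A$. Finally, as in \cite{chem}, the weights are unrestricted. Our construction uses large and very precise weights, and we make no claim that training finds them.

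\section{Theoretical Proofs}

\subsection{Notations}

Let $\sigma(y)=\max\{y,0\}$. A fully connected network alternates affine maps with $\sigma$. Its depth is the number of affine maps, and its width is the size of its largest hidden layer. A value can be carried through a layer as $\sigma(y)-\sigma(-y)$. Hence networks can be run in parallel, which adds their widths, or in sequence, which adds their depths. In Sections~\ref{sec:def} and~\ref{sec:profile}, $C$ is an absolute constant that may change from line to line. Numbered constants are fixed where they are introduced.

We use three classical facts.
\begin{enumerate}
\item[(F1)] \emph{Sign vectors} \cite[Theorem~6.2.1]{mat}. If $M\ge P\ge2$, then $M$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables take at most $(50\Delta M/P)^P$ sign vectors in $\{-1,0,1\}^M$. By repeating polynomials when $M<P$, the bound $(50\Delta M)^P$ holds for all $M\ge1$.
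\item[(F2)] \emph{Whitney's inequality} \cite{dl}. For $f\in\C(\Omega)$ and a cube $Q\subset\Omega$ of side $h$, some polynomial $P$ of total degree less than $r$ satisfies $\|f-P\|_{L_\infty(Q)}\le C(d,r)\,\omega_r(f,h)$.
\item[(F3)] \emph{McShane's extension.} If finitely many points $x_i$ of a normed space and reals $y_i$ satisfy $|y_i-y_j|\le\|x_i-x_j\|$, then $x\mapsto\min_i(y_i+\|x-x_i\|)$ is $1$-Lipschitz and equals $y_i$ at $x_i$.
\end{enumerate}

\subsection{Formal definition of U-shaped networks}\label{sec:def}

We use the class of \cite{chem}, in which every convolution has kernel size $2$ and stride $2$. A layer maps $c$ channels of length $N$ to $c'$ channels of length $\lceil N/2\rceil$ by
\[
y_{l,i}=b_l+\sum_{j=1}^{c}\big(w_{l,j,1}\,x_{j,2i-1}+w_{l,j,2}\,x_{j,2i}\big),\qquad x_{j,N+1}:=0 .
\]
It has $(2c+1)c'$ parameters, zero entries included. A block takes a vector as a single channel, applies a sequence of layers with $\sigma$ after each except the last, and flattens the result. A U-shaped network is a composition of three blocks, called encoder, bottleneck and decoder. Layers and parameters are counted over all three.

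The next lemma is a simple case of the feature extraction results in \cite{lfz}.

\begin{lemma}\label{lem:embed}
Let $\Psi:\RR^t\to\RR^t$ be fully connected, with depth $D$ and width at most $W$, where $W\ge t$. Then some network in $\unet(D+3\lceil\log t\rceil+2,\,CW^2D)$ equals $\Psi$ on $[-1,1]^t$.
\end{lemma}

\begin{proof}
Consider inputs $x\in[-M,M]^t$. Use $\lceil\log t\rceil$ layers, each of which splits every channel in two by the kernels $(1,0)$ and $(0,1)$. Add the bias $M$ in the first layer, so that $\sigma$ has no effect. These layers have $O(t^2)$ parameters. Afterwards all channels have length one, and each $x_i+M$ occupies a known channel. On channels of length one, a layer is an arbitrary affine map. So a block realizes any fully connected network on a bounded subset of $\RR^t$ with $\lceil\log t\rceil$ extra layers. Let the three blocks realize the identity, $\Psi$, and the identity.
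\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}\label{sec:profile}

A \emph{dyadic cube} is a half-open cube obtained from $Q_0=[-1,1)^p$ by repeatedly halving all sides. We write $\ell(Q)$ for its side and $x_Q$ for its center. A \emph{dyadic tree} is a finite family of dyadic cubes that contains $Q_0$ and the parent of each of its other members. A \emph{piece} of a rooted tree is a connected set of nodes, and its topmost node is its root.

\begin{lemma}\label{lem:split}
Let $B\ge1$. A rooted tree with $N$ nodes and at most $2^p$ children per node can be partitioned into at most $1+2^{p+1}N/B$ pieces with at most $B$ nodes each.
\end{lemma}

\begin{proof}
If $N\le B$, one piece suffices. Otherwise descend from the root, always to a child with the largest subtree, until this subtree has at most $B$ nodes. The subtree of its parent has $N'>B$ nodes, and $N'\ge2$. So the subtree reached has at least $(N'-1)/2^p>B/2^{p+1}$ nodes. Remove it and repeat.
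\end{proof}

The following lemma is the core of the paper. It combines the extraction of several digits per layer \cite{bhlm,syz} with a two-level decomposition of the tree, an idea from succinct data structures \cite{grr}.

\begin{lemma}\label{lem:tree}
Let $p,q,D\ge1$ and $w\ge2$ be integers. Let $\T$ be a dyadic tree with $|\T|\le qw^2D^2\log w$ and smallest side $\delta$, and let
\[
g=\sum_{Q\in\T}\ell(Q)\,c_Q\,\one_Q,\qquad c_Q\in\{-1,0,1\}^q .
\]
For $0<\eta<\delta$, let $Z_\eta$ be the set of $z\in Q_0$ with no coordinate in $\bigcup_{j\in\mathbb Z}(-1+j\delta-\eta,\,-1+j\delta)$. Then some fully connected network of width at most $C^pqw$ and depth at most $CD$ equals $g$ on $Z_\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: two subnetworks of constant depth.}
The function $H_\eta(y)=\sigma(y/\eta+1)-\sigma(y/\eta)$ equals $1$ for $y\ge0$ and $0$ for $y\le-\eta$. The \emph{cube test}
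\[
(z,a,\ell)\mapsto\sigma\Big(\sum_{i=1}^p\big[H_\eta(z_i-a_i)-H_\eta(z_i-a_i-\ell)\big]-p+1\Big)
\]
has width $4p$. It returns $\one_Q(z)$ whenever $z\in Z_\eta$ and $Q=a+[0,\ell)^p\in\T$. Here $a$ and $\ell$ may be constants or values computed earlier. The \emph{gate}
\[
(\chi,y)\mapsto\sigma\big(y-M(1-\chi)\big)-\sigma\big(-y-M(1-\chi)\big)
\]
returns $\chi y$ if $\chi\in\{0,1\}$ and $|y|\le M$. Every value computed below is a continuous function of $z\in[-1,1]^p$. We can therefore choose $M$ large enough for each gate in turn. The input $z$ is carried through all layers.

\emph{Step 2: regions and clusters.}
Let $\Sigma$ be the alphabet consisting of a blank and the symbols $(\downarrow,e,c)$ and $(\uparrow,e)$, where $e\in\{0,1\}^p$ and $c\in\{-1,0,1\}$. Then $|\Sigma|=2^{p+2}+1$. Put
\[
b=\big\lceil\log w/\log(2|\Sigma|)\big\rceil,\qquad R=|\Sigma|^b,
\qquad\text{so that}\qquad bR\le(2|\Sigma|)^b\le2|\Sigma|w .
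\]
By Lemma~\ref{lem:split}, partition $\T$ into pieces with at most $wbD$ nodes, called \emph{regions}. Their number is at most $1+2^{p+1}\log(2|\Sigma|)\,qwD\le C^pqwD$. Partition each region into at most $1+2^{p+1}w$ pieces with at most $bD$ nodes, called \emph{clusters}.

The nodes that contain a point $z\in Q_0$ form a path from $Q_0$ to a smallest node $Q(z)$. Let $\mathsf R(z)$ and $\mathsf C(z)$ be the region and the cluster containing $Q(z)$. Write $Q_{\mathsf P}$ for the root of a piece $\mathsf P$. The nodes of the path below $Q_{\mathsf C(z)}$ belong to $\mathsf C(z)$, so
\begin{equation}\label{eq:local}
g(z)=v_{\mathsf C}+\sum_{Q\in\mathsf C\setminus\{Q_{\mathsf C}\}}\ell(Q)\,c_Q\,\one_Q(z)
\quad\text{for }\mathsf C=\mathsf C(z),\qquad
v_{\mathsf C}:=\sum_{Q\in\T,\ Q\supseteq Q_{\mathsf C}}\ell(Q)\,c_Q .
\end{equation}

\emph{Step 3: the record of a cluster.}
Let the symbols act on states $(a,\ell,v)\in\RR^p\times\RR\times\RR$. The blank does nothing, and
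\begin{align*}
(\downarrow,e,c)&:\ (a,\ell,v)\mapsto\big(a',\ell',\,v+c\,\ell'\,\one_{a'+[0,\ell')^p}(z)\big),
\qquad \ell'=\ell/2,\quad a'=a+\ell'e,\\
(\uparrow,e)&:\ (a,\ell,v)\mapsto(a-\ell e,\,2\ell,\,v).
\end{align*}
Fix a cluster $\mathsf C$ with root $a_{\mathsf C}+[0,\ell_{\mathsf C})^p$, and an output coordinate $i\in[q]$. Traverse $\mathsf C$ depth first. Write $(\downarrow,e,(c_Q)_i)$ on entering the child $Q$ in position $e$, and $(\uparrow,e)$ on returning from it. Pad the resulting string with blanks to length $2bD$. If $\mathsf C=\mathsf C(z)$, then by \eqref{eq:local} this string takes the state $(a_{\mathsf C},\ell_{\mathsf C},(v_{\mathsf C})_i)$ to a state with last entry $g(z)_i$.

Identify the words of $b$ symbols with $0,\dots,R-1$. Cut the string into words $u_1,\dots,u_{2D}$, and put $(\kappa_{\mathsf C})_i=\sum_j u_jR^{-j}$. The \emph{record} of $\mathsf C$ is
\[
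\operatorname{rec}(\mathsf C)=(a_{\mathsf C},\ell_{\mathsf C},v_{\mathsf C},\kappa_{\mathsf C})\in\RR^{p+1+2q}.
\]

\emph{Step 4: finding the record.}
For a cluster $\mathsf C$, let $\mathsf C^+$ be the cluster of the same region that contains the parent of $Q_{\mathsf C}$. If there is none, put $\operatorname{rec}(\mathsf C^+)=0$. For a region $\mathsf R$, let $\operatorname{list}(\mathsf R)$ be the concatenation of the entries
\[
\big(a_{\mathsf C},\ \ell_{\mathsf C},\ \operatorname{rec}(\mathsf C)-\operatorname{rec}(\mathsf C^+)\big),\qquad \mathsf C\subset\mathsf R .
\]
Pad it to $1+2^{p+1}w$ entries, using the cube $Q_0$ with difference $0$. This vector has dimension at most $C^pqw$. Let $\mathsf R^+$ be the region containing the parent of $Q_{\mathsf R}$, with $\operatorname{list}(\mathsf R^+)=0$ if there is none.

A piece meets the path from $Q_0$ to $Q(z)$ exactly when its root contains $z$. Hence the following sums telescope:
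\begin{align}
\operatorname{list}(\mathsf R(z))&=\sum_{\mathsf R}\one_{Q_{\mathsf R}}(z)\big(\operatorname{list}(\mathsf R)-\operatorname{list}(\mathsf R^+)\big),\label{eq:tel1}\\
\operatorname{rec}(\mathsf C(z))&=\sum_{\mathsf C\subset\mathsf R(z)}\one_{Q_{\mathsf C}}(z)\big(\operatorname{rec}(\mathsf C)-\operatorname{rec}(\mathsf C^+)\big).\label{eq:tel2}
\end{align}
On $Z_\eta$, the sum \eqref{eq:tel1} is a linear combination of at most $C^pqwD$ cube tests with constant coefficients. Compute it in $D$ batches of at most $C^pqw$ tests, carrying the partial sum. Then compute \eqref{eq:tel2} by applying one cube test and $p+1+2q$ gates to each entry of $\operatorname{list}(\mathsf R(z))$, all in parallel. Together these steps have width at most $C^pqw$ and depth $O(D)$.

\emph{Step 5: executing the record.}
For each $i\in[q]$, start from the state and the code $\kappa$ given by $\operatorname{rec}(\mathsf C(z))$, and run $2D$ rounds. Each round does the following.
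\begin{enumerate}
\item[(a)] Compute $\chi_u=H_{\eta'}(R\kappa-u)-H_{\eta'}(R\kappa-u-1)$ for $0\le u<R$, where $\eta'=R^{-2D}$. Since $R\kappa$ is a multiple of $\eta'$, we have $\chi_u=1$ for the leading word $u$ of $\kappa$ and $\chi_u=0$ for all other words. Replace $\kappa$ by $R\kappa-\sum_u u\chi_u$.
\item[(b)] For every word $u$, compute its action on the current state. For fixed $u$, the $b$ intermediate pairs $(a,\ell)$ are linear functions of the current pair. So this takes at most $b$ parallel cube tests, each followed by one gate.
\item[(c)] Pass the state computed for $u$ through gates controlled by $\chi_u$, and sum over $u$.
\end{enumerate}
For the leading word, all cubes tested in (b) belong to $\T$, so the result is exact on $Z_\eta$. The results for the other words are removed in (c). A round has constant depth and width $O(pbR)\le C^pw$. After $2D$ rounds the last entry of the state is $g(z)_i$. Running the $q$ coordinates in parallel completes the proof.
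\end{proof}

We next adapt the tree to a profile. Coding by increments goes back to \cite{kt}, and coding along adaptive trees is studied in \cite{cddd}. The use of a median to remove the exceptional set is taken from \cite{lsyz}; see also \cite{siegel}.

\begin{lemma}\label{lem:fc}
Let $p,q,D\ge1$ and $w\ge2$ be integers, and let $\tau$ be a profile on $[-1,1]^p$ with $I(\tau)\le qw^2D^2\log w$. For every $1$-Lipschitz $F:[-1,1]^p\to\RR^q$ there is a fully connected network $\Psi$, of width at most $C^pqw$ and depth at most $C(D+\log p)$, with $\|F(x)-\Psi(x)\|_\infty\le\tau(x)$ on $[-1,1]^p$.
\end{lemma}

\begin{proof}
Starting from $Q_0$, split a cube $Q$ into its $2^p$ children whenever $3\ell(Q)>\tau(x_Q)$. This gives a finite tree $\T$, because $\min\tau>0$. If $Q\ne Q_0$ is a leaf with parent $Q'$, then $\tau(x_{Q'})<6\ell(Q)$. Hence $\tau\le7\ell(Q)$ on $Q$, and $\int_Q\tau^{-p}\ge7^{-p}$. The leaves are disjoint and outnumber the inner nodes. Therefore
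\[
|\T|\le1+2\cdot7^pI(\tau)\le q\,(4^pw)^2D^2\log(4^pw).
\]

We define vectors $v_Q$ with $\|F(x_Q)-v_Q\|_\infty\le\ell(Q)/2$. Put $v_{Q_0}=F(0)$ and $c_{Q_0}=0$. If $Q$ has parent $Q'$, then $\|x_Q-x_{Q'}\|_\infty=\ell(Q)/2$, so $\|F(x_Q)-v_{Q'}\|_\infty\le3\ell(Q)/2$. We can thus take $v_Q=v_{Q'}+\ell(Q)c_Q$ with $c_Q\in\{-1,0,1\}^q$. Define $g$ as in Lemma~\ref{lem:tree}. On a leaf $Q$ we have $F(0)+g=v_Q$ and $\tau\ge2\ell(Q)$. Hence
\begin{equation}\label{eq:half}
\|F(z)-F(0)-g(z)\|_\infty\le\tau(z)/2\qquad(z\in Q_0).
\end{equation}

Let $\delta$ be the smallest side in $\T$, let $\gamma=\min\{\delta,\frac12,\frac16\min\tau\}$, and let $\eta=\gamma/(2p+1)$. Lemma~\ref{lem:tree}, with $4^pw$ in place of $w$, gives a network $\Psi_0$ equal to $F(0)+g$ on $Z_\eta$. For $x\in[-1,1]^p$ put
\[
z^{(j)}=(1-\gamma)x+j\eta\,(1,\dots,1)\in Q_0,\qquad j=0,\dots,2p .
\]
The intervals excluded from $Z_\eta$ are open and have length $\eta$, and the gaps between them have length $\delta-\eta\ge2p\eta$. So each coordinate of $z^{(j)}$ is excluded for at most one $j$, and at least $p+1$ of the points $z^{(j)}$ lie in $Z_\eta$. For these points, \eqref{eq:half} and $\|z^{(j)}-x\|_\infty\le2\gamma$ give
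\[
\|F(x)-\Psi_0(z^{(j)})\|_\infty\le2\gamma+\tau(z^{(j)})/2\le3\gamma+\tau(x)/2\le\tau(x).
\]
The coordinatewise median $\Psi(x)$ of the $2p+1$ vectors $\Psi_0(z^{(j)})$ is therefore within $\tau(x)$ of $F(x)$.

It remains to compute a median. Write the majority function on $\{0,1\}^{2p+1}$ as a multilinear polynomial $\sum_{J\ne\emptyset}\mu_J\prod_{j\in J}\beta_j$, and note that $\sum_J\mu_J=1$. Substitute $\beta_j=\one[y_j>\theta]$ and integrate over $\theta>\min_jy_j$. This gives
\[
\operatorname{median}(y)=\sum_{J\ne\emptyset}\mu_J\min_{j\in J}y_j .
\]
Using $\min\{y,y'\}=y-\sigma(y-y')$, each minimum takes width $O(p)$ and depth $O(1+\log p)$. The $q$ medians thus take width at most $C^pq$ and depth $O(1+\log p)$.
\end{proof}

\begin{proposition}\label{prop:unet}
There is an absolute constant $C_0\ge1$ with the following property. Let $\pi:\RR^t\to\RR^p$ select $p\in[t]$ coordinates, let $\tau$ be a profile on $[-1,1]^p$, and let $F:[-1,1]^p\to\RR^t$ be $1$-Lipschitz. If
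\[
L\ge C_0\log t,\qquad K\ge C_0^pt^2,\qquad \Nm\ge C_0^pI(\tau),
\]
then some $\Phi\in\unet(L,K)$ satisfies $\|F(\pi x)-\Phi(x)\|_\infty\le\tau(\pi x)$ on $[-1,1]^t$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:embed} and~\ref{lem:fc}, there is an absolute constant $C_1\ge1$ such that it suffices to find integers $D\ge1$ and $w\ge2$ with
\begin{equation}\label{eq:need}
C_1(D+\log t)\le L,\qquad C_1^pt^2w^2D\le K,\qquad I(\tau)\le tw^2D^2\log w .
\end{equation}
Take $C_0=80C_1^3$ and put
\[
\beta=\frac{K}{C_1^pt^2}\ge4,\qquad
D=\Big\lfloor\min\Big\{\frac{L}{2C_1},\frac\beta4\Big\}\Big\rfloor\ge1,\qquad
w=\big\lfloor\sqrt{\beta/D}\big\rfloor\ge2 .
\]
The first two conditions in \eqref{eq:need} hold, and $\beta\le4w^2D$. We claim that
\[
L\log(1+\beta/L)\le20C_1D\log w .
\]
If the minimum defining $D$ is its first term, then $L\le4C_1D$ and $1+\beta/L\le1+4w^2\le w^5$. Otherwise $L\log(1+\beta/L)\le2\beta\le16D$. This proves the claim. By Bernoulli's inequality,
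\[
\Nm=tC_1^p\beta L\log(1+C_1^p\beta/L)\le tC_1^{2p}\beta L\log(1+\beta/L)\le C_0^p\,tw^2D^2\log w ,
\]
which gives the third condition.
\end{proof}

The lower bounds rest on the next lemma. It adapts the counting arguments of \cite{bhlm,gj} to shared weights and vector outputs.

\begin{lemma}\label{lem:signs}
There is an absolute constant $C_2\ge1$ with the following property. Let $K\ge t^2$ and $u_1,\dots,u_N\in\RR^{2t}$. Suppose that every matrix in $\{-1,1\}^{N\times t}$ equals $(\operatorname{sgn}\Phi(Eu_i)_j)_{i,j}$ for some $E\in\RR^{t\times2t}$ and $\Phi\in\unet(L,K)$. Then $N\le C_2\Np$.
\end{lemma}

\begin{proof}
An architecture is determined by the channel numbers of its layers, whose sum is at most $K$, and by two block boundaries. So there are at most $2^KK^2\le8^K$ architectures, each with at most $\min\{L,K\}$ layers. Fix one. Together with $E$, it has at most $3K$ parameters. The inputs of the three blocks have lengths at most $t$, $tK$ and $tK^2$. Hence every layer has at most $tK^3$ units.

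Partition the parameter space according to the signs of the pre-activations at $u_1,\dots,u_N$, one layer at a time. Once the signs in earlier layers are fixed, the pre-activations of the next layer are fixed polynomials of degree at most $2K$ in the parameters. By (F1), each layer multiplies the number of classes by at most $(100NtK^4)^{3K}$. The last layer gives the output signs, so
\[
Nt\le3K+3K\min\{L,K\}\log(100NtK^4).
\]
Since $\log(Nt)\le2\sqrt{Nt}$, this first gives $Nt\le CK^4$, and then $Nt\le CKL\log K$.

It remains to show that $Nt\le CK^2$. At most $3\log(tK^2)\le9\log K$ layers have output length greater than one. Treat them as before. The other layers of a block are consecutive and have at most $K$ units in total, and we treat them in one step. For each input $u_i$ and each of the at most $2^K$ ways of declaring these units active or inactive, the resulting pre-activations are polynomials of degree at most $2K$. The signs of these at most $NK2^K$ polynomials determine the true signs, by induction over the layers. By (F1),
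\[
Nt\le3K+3K\big[9\log K\cdot\log(100NtK^4)+3\log(100NK^22^K)\big]\le CK^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
(i) Take $C\ge16C_0^2$. Since $I(\tau)\ge1$, we have $K^2\ge\Nm\ge C^t$, and so $K\ge C_0^tt^2$. Apply Proposition~\ref{prop:unet} with $p=t$.

(ii) Choose a maximal family $x_1,\dots,x_N\in[-1,1]^t$ with
\[
\|x_i-x_j\|_\infty\ge\tfrac32\big(\tau(x_i)+\tau(x_j)\big)\qquad(i\ne j).
\]
It is finite because $\min\tau>0$. By (F3), every choice of values $F(x_i)_j=\pm\frac32\tau(x_i)$ extends to a $1$-Lipschitz map. A network with error at most $\tau$ reproduces these signs. Lemma~\ref{lem:signs} with $u_i=(x_i,0)$ gives $N\le C_2\Np$.

By maximality, for every $x$ there is $i$ with $\|x-x_i\|_\infty<\frac32(\tau(x)+\tau(x_i))$. As $\tau$ is $\frac12$-Lipschitz, this implies $\|x-x_i\|_\infty<12\min\{\tau(x),\tau(x_i)\}$, and hence $\tau(x_i)\le7\tau(x)$. The points assigned to $i$ lie in a cube of side $24\tau(x_i)$, so they contribute at most $168^t$ to $I(\tau)$. Thus $I(\tau)\le168^tC_2\Np$.
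\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

From now on, $C$ may depend on $d$ and $r$. Let $\mathcal P$ be the space of polynomials of total degree less than $r$, which has dimension $k$. The next lemma provides a seminorm that measures the roughness of an image, and shows that images of small roughness have small volume.

\begin{lemma}\label{lem:disc}
There is $\Lambda=\Lambda(d,r)\ge1$ with the following property. Let $\nu\le m$ be a positive multiple of $r$, and let $p=(\nu+1)^d$. Then there are a set $\xi\subset\xin$ of $p$ points, a linear map $J:\RR^p\to\C(\Omega)$ and a seminorm $\rho$ on $\RR^p$ such that:
\begin{enumerate}
\item[(a)] $\|Jx\|_{L_\infty}\le\Lambda\|x\|_\infty$ and $\rho(x)\le\Lambda\|x\|_\infty$;
\item[(b)] $\|f-Jx\|_{L_\infty}+\rho(x)\le C\omega_r(f,2/\nu)$ for $f\in\C(\Omega)$ and $x=S(f,\xi)$;
\item[(c)] for $\theta>0$, the set $\{x\in[-1,1]^p:\rho(x)\le\theta\}$ has volume at most $2^k(2\theta)^{p-k}$.
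\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_i=-1+\frac2m\lfloor im/\nu\rfloor$ for $0\le i\le\nu$. Consecutive points have distance between $1/\nu$ and $4/\nu$. Let $\xi=\{y_0,\dots,y_\nu\}^d$, indexed by $\alpha\in\{0,\dots,\nu\}^d$. Let $J$ be the tensor product of the continuous piecewise Lagrange interpolation of degree $r$ on the intervals $[y_{ir},y_{(i+1)r}]$. It reproduces $\mathcal P$, and on each interpolation cell it depends only on the nodes in that cell.

For each $\alpha$ with $|\alpha|:=\sum_i\alpha_i\ge r$, choose a multi-index $\beta\le\alpha$ with $|\beta|=r$. Let $D_\alpha x$ be the tensor product divided difference of $x$ on the nodes with indices between $\alpha-\beta$ and $\alpha$, normalized so that $x_\alpha$ has coefficient $1$. It annihilates the samples of $\mathcal P$, since a monomial of total degree less than $r$ has degree less than $\beta_i$ in some variable $i$. Put $\rho(x)=\max_{|\alpha|\ge r}|D_\alpha x|$.

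The values of the Lagrange basis functions and the coefficients of $D_\alpha$ are products of at most $rd$ ratios. In absolute value, each numerator is at most $4r/\nu$ and each denominator is at least $1/\nu$. Each cell and each divided difference involves at most $(r+1)^d$ nodes. This proves (a).

Each cell, and the node set of each $D_\alpha$, lies in a cube in $\Omega$ of side at most $4r/\nu$. Subtract from $f$ the polynomial given by (F2) on this cube, and apply the same coefficient bounds. This proves (b).

Finally, replace $x_\alpha$ by $D_\alpha x$ for $|\alpha|\ge r$, and keep the other $k$ coordinates. When the indices are ordered by $|\alpha|$, this linear map is triangular with unit diagonal, so it preserves volume. It sends the set in (c) into $[-1,1]^k\times[-\theta,\theta]^{p-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $2^{n^d}>\Nm$, take the constant network with value $S(\M(0),\xout)$. It belongs to $\unet(L,K)$ by Lemma~\ref{lem:embed}, and its error on $\B$ is at most $L_\M$. So assume that $2^{n^d}\le\Nm$.

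\emph{Choice of the grid.} Let $\Gamma=16\Lambda C_0$. Fix $c_0\in(0,1/(2r)]$, depending only on $d$ and $r$, with $(2rc_0)^d\log\Gamma\le1/6$. Put $\nu=r\lceil c_0n\rceil$ and $p=(\nu+1)^d$. Then $c_0n\le\nu\le\max\{r,n\}\le m$ and $p\le(2r+2)^d+(2rc_0n)^d$. Hence
\begin{equation}\label{eq:gamma}
\Gamma^p\le C_3\,2^{n^d/6},\qquad C_3:=\Gamma^{(2r+2)^d}.
\end{equation}
Since $2^{n^d}\le\Nm\le K^2$, we get $C_0^p\le C_3K^{1/3}$. If the constant in the hypothesis $K\ge Ct^3$ is at least $C_3^{3/2}$, it follows that $C_0^pt^2\le K$.

\emph{Choice of the profile.} Take $\xi$, $J$ and $\rho$ from Lemma~\ref{lem:disc}, and put
\[
\varepsilon=\Big(\frac{\Gamma^p}{\Nm}\Big)^{1/k},\qquad
\tau(x)=\varepsilon+\frac{\rho(x)}{2\Lambda},\qquad
F(x)=\frac{S(\M(Jx),\xout)}{\Lambda L_\M}.
\]
By part (a) of that lemma, $\tau$ is a profile and $F$ is $1$-Lipschitz. On the set where $2^j\varepsilon\le\tau<2^{j+1}\varepsilon$, we have $\rho\le4\Lambda2^j\varepsilon$. Part (c) therefore gives
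\[
I(\tau)\le\sum_{j\ge0}(2^j\varepsilon)^{-p}\,2^k\,(8\Lambda2^j\varepsilon)^{p-k}
\le(16\Lambda)^p\varepsilon^{-k}=C_0^{-p}\Nm .
\]
This is the step at which the exponent improves: the constant profile $\varepsilon$ would cost $(2/\varepsilon)^p$.

\emph{The network.} Apply Proposition~\ref{prop:unet}, with $\pi$ selecting the pixels in $\xi$, and multiply the last layer by $\Lambda L_\M$. Call the resulting network $\Phi$. For $f\in\B$ and $x=S(f,\xi)$, part (b) gives
\[
\big\|S(\M(f),\xout)-\Phi(S(f,\xin))\big\|_\infty
\le L_\M\|f-Jx\|_{L_\infty}+\Lambda L_\M\tau(x)
\le CL_\M\big(\omega_r(f,2/\nu)+\varepsilon\big).
\]
We have $\omega_r(f,2/\nu)\le C\omega_r(f,2/n)$ because $\nu\ge c_0n$, and $\varepsilon\le C(2^{n^d}/\Nm)^{1/k}$ by \eqref{eq:gamma}. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first transfer Lemma~\ref{lem:signs} to operators.

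\begin{lemma}\label{lem:scenes}
Let $K\ge t^2$. Let $f_1,\dots,f_N\in\C(\Omega)$ have pairwise distances at least $a>0$ and span a space of dimension at most $2t$. If $N>C_2\Np$, then there is a $1$-Lipschitz $\M$ such that
\[
\max_i\big\|S(\M(f_i),\xout)-\Phi(Ef_i)\big\|_\infty\ge a/2
\]
for every linear $E:\C(\Omega)\to\RR^t$ and every $\Phi\in\unet(L,K)$.
\end{lemma}

\begin{proof}
Write $\xout=\{\zeta_1,\dots,\zeta_t\}$, and let $\varrho$ be the smallest Euclidean distance between these points. Put $\varphi_j(y)=\sigma(1-2\|y-\zeta_j\|_2/\varrho)$. At every $y$, at most one $\varphi_j(y)$ is nonzero. Given signs $(s_{ij})\in\{-1,1\}^{N\times t}$, use (F3) and truncation to obtain $1$-Lipschitz functionals $G_j:\C(\Omega)\to[-a/2,a/2]$ with $G_j(f_i)=s_{ij}a/2$. Then $\M(f)=\sum_jG_j(f)\varphi_j$ is $1$-Lipschitz, and $\M(f_i)(\zeta_j)=s_{ij}a/2$.

If the conclusion failed for all these operators, every sign matrix would be realized by some pair $(E,\Phi)$. Let $u_i\in\RR^{2t}$ be the coordinates of $f_i$ in a basis of the span, padded with zeros. On the span, $E$ acts as a $t\times2t$ matrix. Lemma~\ref{lem:signs} then gives $N\le C_2\Np$, a contradiction.
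\end{proof}

Fix a smooth function $\psi$ with compact support in $(-1,1)^d$ and $0\le\psi\le\psi(0)=1$. For $\nu\in\NN_+$, divide $\Omega$ into $\nu^d$ equal cubes with centers $z_i$, and put
\[
\psi_\theta(y)=\sum_{i=1}^{\nu^d}\theta_i\,\psi\big(\nu(y-z_i)\big),\qquad\theta\in[-1,1]^{\nu^d}.
\]
The summands have disjoint supports. Bounding either the values or the derivatives of order $r$, we obtain a constant $C_4=C_4(d,r)\ge1$ with
\begin{equation}\label{eq:bumps}
\|\psi_\theta\|_{L_\infty}=\|\theta\|_\infty,\qquad
\omega_r(\psi_\theta,h)\le C_4\min\{1,\nu h\}^r .
\end{equation}
For $\nu=0$, this family consists of the zero function.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\varepsilon\le1/12$. Choose $c_1\in(0,1]$ with $6AC_4(2c_1)^r\le1$, and put $\nu=\lfloor c_1n\rfloor$. Take a maximal $12\varepsilon$-separated subset of $\{P\in\mathcal P:\|P\|_{L_\infty}\le1/2\}$. Balls of radius $12\varepsilon$ around its points cover this set, so comparing volumes shows that it has at least $(24\varepsilon)^{-k}$ elements. For $P$ in this subset, consider the scenes
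\[
f=P+6\varepsilon\,\psi_\theta,\qquad\theta\in\{0,1\}^{\nu^d}.
\]
They belong to $\B$, have pairwise distances at least $6\varepsilon$, and span a space of dimension at most $k+\nu^d\le2t$. By \eqref{eq:bumps}, each satisfies $A\,\omega_r(f,2/n)\le\varepsilon$. By hypothesis, every $1$-Lipschitz operator is therefore approximated on these scenes with error at most $2\varepsilon$. Lemma~\ref{lem:scenes} with $a=6\varepsilon$ yields
\[
(24\varepsilon)^{-k}\,2^{\nu^d}\le C_2\Np .
\]
Since $\nu^d\ge(c_1n/2)^d-1$, the theorem follows.
\end{proof}

\begin{Remark}
The operators used in this proof have outputs with Euclidean Lipschitz constant at most $6\varepsilon/\varrho$. If the hypothesis is imposed only for operators with $L_{\mathcal Y}$-Lipschitz outputs, as in \cite[Assumption~3.2]{chem}, then either $\varepsilon>L_{\mathcal Y}\varrho/6$ or the same conclusion holds. So at a fixed resolution, that assumption does not improve the exponent.
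\end{Remark}

\subsection{Proof of Corollary~\ref{cor:holder}}\label{sec:holder}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n=\min\{m,\lfloor(\frac13\log K)^{1/d}\rfloor\}$. Since $K\ge t^3\ge8$, we have $n\ge1$ and $2/n\le Ch$. Moreover $\Nm\ge K/t\ge K^{2/3}$, so $2^{n^d}/\Nm\le K^{-1/3}$. The error at $f\in\B_s$ is thus at most $C(\omega_r(f,h)+K^{-1/(3k)})\le Ch^s$.

For the converse, put $a_\nu=\nu^{-s}/C_4$. By \eqref{eq:bumps}, $a_\nu\psi_\theta\in\B_s$ for every $\nu\ge1$ and $\theta\in[-1,1]^{\nu^d}$.

First take $\nu=m+2$, and let $\M(f)$ be the constant function $\|f\|_{L_\infty}$. Since $\nu^d>t$, every linear $E$ annihilates some $f=a_\nu\psi_\theta$ with $\|\theta\|_\infty=1$. The error at $f$ or at $0$ is then at least $a_\nu/2\ge cm^{-s}$.

Next let $\nu$ be the least positive integer with $2^{\nu^d}>C_2\Np$. Then $\nu\le C(\log K)^{1/d}$. If $\nu\le m$, apply Lemma~\ref{lem:scenes} to the scenes $a_\nu\psi_\theta$ with $\theta\in\{0,1\}^{\nu^d}$. This gives an operator with error at least $a_\nu/2\ge c(\log K)^{-s/d}$. If $\nu>m$, the first operator already has error of at least this order. In either case, one of the two operators has error at least $ch^s$.
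\end{proof}

\end{document}
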